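# Minimax robust Bayesian updating via chains of clipped likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The γ-posterior and its relatives can be updated one observation at a time, because their quasi-log-likelihoods are sums over the data. For a $p$-dimensional normal mean and a small contamination ratio ε, however, their bias is at least of order $\varepsilon\sqrt p$, while the minimax bias is of order ε. This paper shows that sequential updating is not the cause. We construct a sequentially updated posterior on a short chain of copies of the parameter. Under moment, curvature and complexity conditions on the model and prior, it contracts at the rate $\sqrt{V/n}+\varepsilon$ under adversarial contamination, up to a term exponentially small in the length of the chain. Here $V$ is the complexity, and $V/n$ and ε must be below a constant. For a normal mean in a convex body of diameter polynomial in $p$, one explicit quasi-likelihood with $O(p\log p)$ parameters is minimax for all such $n$ and ε. We also identify the real obstruction. For the normal mean, a smooth quasi-likelihood with bounded nondegenerate score, whose maximizer is unique and stays in a compact set under every contamination, needs $p^2$ parameters, up to logarithms, to have bias of order ε.

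**Keywords:** adversarial contamination; γ-divergence; high dimension; minimax rate; quasi-posterior

**Mathematics Subject Classification:** Primary 62F15; Secondary 62F35, 62C20

## 1 Introduction

Many robust estimators maximize a sum of one-observation terms. The density power divergence of Basu et al. (1998) and the γ-divergence of Jones et al. (2001) and Fujisawa and Eguchi (2008) both lead to such estimators. Their guarantees deteriorate with the dimension. The minimax error for a $p$-dimensional normal mean under a contamination ratio ε is of order $\sqrt{p/n}+\varepsilon$ (Chen et al. (2018)). In contrast, a locally linear Fisher consistent estimator has bias at least of order $\varepsilon\sqrt p$ as $\varepsilon\to0$ (Hampel et al. (1986), He and Simpson (1993)). The usual ways to avoid this factor are depth, tournaments of tests (Birgé (2006)) and spectral filtering (Diakonikolas et al. (2019)).

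For Bayesian inference the additive form has a further role, since it allows the posterior for old data to serve as the prior for new data (Bissiri et al. (2016)). Ghosh and Basu (2016) built such a posterior from the density power divergence. Nakagawa and Hashimoto (2020) transformed the γ-cross entropy specifically to make it additive, and left open the balance between efficiency and robustness. Marusic et al. (2025) developed a general theory of additive robust posteriors, and Fujisawa et al. (2026) added the contamination ratio as a nuisance parameter. The limit theorems in these papers assume that a single optimal parameter is identified. Strong finite-sample guarantees hold for the posteriors of Baraud and Birgé (2020), Minsker and Yao (2022) and Baraud (2024), but their exponents are not additive. One can also update a Dirichlet process and apply a robust functional to its draws, in the manner of Lyddon et al. (2018), but the parameter is then the whole distribution. We know of no earlier finite-dimensional additive posterior that attains the minimax rate with constants free of the dimension.

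This paper constructs such a posterior, and proves that identifiability stands in the way of the standard ones. Section 2 defines the *chained posterior*, in which consecutive copies of the parameter are compared by the clipped likelihood ratio of Huber (1965). Section 3 proves its contraction under conditions (A1)–(A4), for ε below a constant. For a bounded normal mean, a chain of logarithmic length started from the γ-likelihood is minimax. At the cost of a factor of order $\sqrt{\log p}$ in the rate, it is also asymptotically close to the ordinary posterior on clean data. Section 4 shows, among smooth quasi-likelihoods for the normal mean, that bias of order ε needs nearly $p^2$ parameters if the maximizer is always unique, and only $O(p\log p)$ otherwise. Section 5 treats unknown covariance matrices and sparse regression.

## 2 Construction of the chained posterior

Let $\{f_\theta:\theta\in\Theta\}$ be a jointly measurable family of positive densities, indexed by a separable metric space $(\Theta,d)$. We write $P_\theta$ for the law of $f_\theta$, $Gh$ for $\int h\,dG$, and $\|\cdot\|_{j,\theta}$ for the norm of $L_j(P_\theta)$.

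Let $Y_1,\dots,Y_n$ be independent with law $P_{\theta_*}$. The data $X_1,\dots,X_n$ are an *ε-corruption* if $X_i\ne Y_i$ for at most $\varepsilon n$ indices. The changes may depend on the whole clean sample. This covers the usual mixture model, with ε the realized fraction of outliers.

We call a posterior *additive* if it has the form
$$\Pi_n(d\eta)\propto\exp\Big\{\sum_{i=1}^nq(\eta;X_i)\Big\}\,\Pi_0(d\eta).\tag{1}$$
The parameter η may contain nuisance components. Every additive posterior obeys the Bayesian update $\Pi_{n+1}(d\eta)\propto e^{q(\eta;X_{n+1})}\Pi_n(d\eta)$.

Put $r_{a,b}=\log(f_b/f_a)$, and let $K(a,b)=-P_ar_{a,b}$ be the Kullback–Leibler divergence. We assume that for some $A\ge1$ and all $\theta,a,b\in\Theta$:

**(A1)** $K(a,b)\ge d(a,b)^2/A$.

**(A2)** $\|r_{a,b}\|_{3,\theta}\le A\,d(a,b)\{1+d(\theta,a)+d(\theta,b)\}$.

Fix a clipping constant $c\ge384A^4$, and write $[u]_\tau=\max\{-\tau,\min(u,\tau)\}$. With $\tau=c\,d(a,b)\{1+d(a,b)\}$ and $e_{a,b}=r_{a,b}-[r_{a,b}]_\tau$, define the *link* from $a$ to $b$ by
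$$t(a,b;x)=[r_{a,b}(x)]_\tau+\tfrac12(P_a+P_b)e_{a,b}.\tag{2}$$
The second term does not depend on $x$ and corrects for the clipping.

From now on $K(a)=K(\theta_*,a)$. The mean of $r_{a,b}$ under $P_{\theta_*}$ is $K(a)-K(b)$. The link keeps this property approximately under contamination.

**Proposition 2.1.** *Assume* (A1) *and* (A2).

(i) $K(a,b)\le4A^2d(a,b)^2$.

(ii) *Let $\mathcal S$ be the class of sets $\{x:r_{a,b}(x)>v\}$ with $a,b\in\Theta$ and $v\in\mathbb R$. Let $G$ be a probability measure and $\Delta=\sup_{S\in\mathcal S}|G(S)-P_{\theta_*}(S)|$. If $c\Delta\le1/(384A)$, then for all $a,b$,*
$$|Gt(a,b)-K(a)+K(b)|\le\frac{K(a)+K(b)}{32}+\beta,\tag{3}$$
*where $\beta=192Ac^2\Delta^2$.*

*Proof.* Write $d=d(a,b)$, $r=r_{a,b}$ and $e=e_{a,b}$. We may assume $d>0$. We use
$$|f_b-f_a|=(f_a+f_b)|\tanh(r/2)|\le\tfrac12(f_a+f_b)|r|,\qquad|e|\le\frac{r^2}{4\tau}.$$
If $d\le1$, then $K(a,b)\le\int(f_b-f_a)r\le\frac12(P_a+P_b)r^2\le4A^2d^2$. If $d>1$, then $K(a,b)\le\|r\|_{3,a}\le2Ad^2$. This proves (i).

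For (ii), put $\rho=d(\theta_*,a)+d(\theta_*,b)$. Then $d\le\rho$ and $\rho^2\le2A\{K(a)+K(b)\}$. We have
$$P_{\theta_*}t(a,b)-K(a)+K(b)=\tfrac12(P_a-P_{\theta_*})e+\tfrac12(P_b-P_{\theta_*})e.$$
If $\rho\le1$, Hölder's inequality and (A2) give
$$|(P_a-P_{\theta_*})e|\le\frac{(P_a+P_{\theta_*})(|r_{\theta_*,a}|\,r^2)}{8\tau}\le\frac{(2A\rho)(2Ad)^2}{4cd}\le\frac{2A^3\rho^2}{c},$$
and the same holds for $b$. If $\rho>1$, each of $P_a|e|$, $P_b|e|$ and $P_{\theta_*}|e|$ is at most $A^2d^2(1+\rho)^2/(4\tau)\le A^2\rho^2/c$. In both cases the error under $P_{\theta_*}$ is at most $2A^3\rho^2/c\le\rho^2/(192A)$.

Since $[r]_\tau=-\tau+\int_{-\tau}^\tau1\{r>v\}\,dv$, we also have
$$|(G-P_{\theta_*})t(a,b)|\le2\tau\Delta\le2c\Delta\rho+2c\Delta\rho^2\le\beta+\frac{2\rho^2}{192A}.$$
Adding the two errors gives (3). □

**Example 2.1 (Normal mean).** Let $P_\theta=N_p(\theta,I)$ with the Euclidean distance. Then (A1) and (A2) hold with $A=2$. The law of $r_{a,b}$ under $P_b$ equals that of $-r_{a,b}$ under $P_a$, so the correction in (2) vanishes:
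$$t(a,b;x)=\Big[(b-a)^\top\Big(x-\frac{a+b}2\Big)\Big]_{c|b-a|(1+|b-a|)}.$$

**Definition 2.1 (Chained posterior).** *Let Π be a prior on Θ, let $m\ge1$, and let $s(\theta;x)$ be a starting quasi-log-likelihood. For $\eta=(\theta_0,\dots,\theta_m)\in\Theta^{m+1}$ put*
$$q(\eta;x)=2^ms(\theta_0;x)+\sum_{j=1}^m2^{m-j}\,t(\theta_{j-1},\theta_j;x).\tag{4}$$
*The chained posterior is* (1) *with this $q$ and with $\Pi_0=\Pi^{\otimes(m+1)}$. Inference about θ uses the marginal of $\theta_m$.*

As in any hierarchical model, it is the joint posterior that is updated sequentially.

**Remark 2.1.** Without clipping, and with $s=\log f_\theta$, the sum (4) telescopes. The copies are then independent and $\theta_m$ has exactly the ordinary posterior. With clipping, one outlier can change a link only by an amount that shrinks with the length of that link. Each copy therefore corrects most of the error of its predecessor. The decreasing weights prevent a copy from profiting by a large error that its successor then repairs.

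**Remark 2.2.** Minsker and Yao (2022) robustify the likelihood ratio against one fixed reference point, while Baraud and Birgé (2020) take a supremum over all reference points. Here the reference points are parameters. There is an analogy in voting theory, where Young and Levenglick (1978) reconcile pairwise majorities with the pooling of electorates by passing from single winners to rankings.

## 3 Finite-sample and asymptotic properties

We add two conditions, in which $V\ge1$ measures complexity and $B(\theta,r)$ is a ball in Θ.

**(A3)** The class $\mathcal S$ has Vapnik–Chervonenkis (VC) dimension at most $V$.

**(A4)** $0<\Pi(B(\theta,2r))\le e^V\Pi(B(\theta,r))<\infty$ for all $\theta\in\Theta$ and $r>0$.

The prior may be improper. We make the usual measurability assumption on $\mathcal S$, which holds in all our examples. In this section $C$ and $C_1$ depend only on $A$, and $C$ may change from line to line.

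**Lemma 3.1.** *Assume* (A1) *and* (A2). *Suppose that $G$ satisfies* (3) *for some $\beta\ge0$, and that for some constants $s_0$ and $\beta_0$,*
$$|Gs(b)-s_0+K(b)|\le K(b)/32+\beta_0\qquad(b\in\Theta).\tag{5}$$

(i) *Under* (A4), *the measure $e^{nGq(\eta)}\Pi^{\otimes(m+1)}(d\eta)$ can be normalized. Under the resulting law, for $0\le j\le m$,*
$$\log E\,e^{nK(\theta_j)/4}\le2n4^{-j}\beta_0+6n\beta+CV.$$

(ii) *Suppose that for every $j$, replacing $\theta_j,\dots,\theta_m$ by $\theta_*$ increases $Gq(\eta)$ by at most $\zeta\ge0$. Then*
$$K(\theta_m)\le5\cdot4^{-m}\beta_0+12\beta+4\zeta.$$

*Proof.* Put $w_j=2^{m-j}$, $w_{m+1}=0$, $g_j=w_j-w_{j+1}$, $K_j=K(\theta_j)$ and $U_j=\sum_{l\ge j}g_lK_l$. Then
$$w_l+w_{l+1}\le3g_l,\qquad\sum_{l\ge j}w_l\le2w_j,\qquad U_j\ge w_jK_j/2.$$
Apply (3) and (5) to the terms of (4) that involve $\theta_j,\dots,\theta_m$, and sum by parts. This gives
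$$Gq(\eta)=H_j-U_j+E_j,\qquad|E_j|\le\tfrac3{32}U_j+w_j\kappa_j.\tag{6}$$
Here $H_j$ depends only on $\theta_0,\dots,\theta_{j-1}$, while $\kappa_0=\beta_0+\beta$ and $\kappa_j=K_{j-1}/32+2\beta$ for $j\ge1$.

(i) Let $Z(u)=\int e^{-uK}d\Pi$ for $u>0$, and let $B$ be the ball of radius $\sqrt{V/u}$ around $\theta_*$. Proposition 2.1(i) gives $Z(8u)\ge e^{-32A^2V}\Pi(B)$. Summing over dyadic shells and using (A1) and (A4),
$$Z(u)\le\Pi(B)\Big\{1+\sum_{l\ge0}e^{(l+1)V-4^lV/A}\Big\}.$$
Hence $0<Z(u)\le e^{C_1V}Z(8u)<\infty$. Together with (6) for $j=0$, this shows that the measure can be normalized.

Now condition on $\theta_0,\dots,\theta_{j-1}$. Using (6) in both numerator and denominator, and $m-j+1\le w_j$, we obtain
$$E\big[e^{nU_j/2}\mid\theta_0,\dots,\theta_{j-1}\big]\le e^{2nw_j\kappa_j}\prod_{l=j}^m\frac{Z(ng_l/4)}{Z(2ng_l)}\le\exp\{w_j(2n\kappa_j+C_1V)\}.$$
Jensen's inequality for the power $1/w_j$ yields
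$$E\big[e^{nK_j/4}\mid\theta_0,\dots,\theta_{j-1}\big]\le\exp(2n\kappa_j+C_1V).$$
Let $\Lambda_j=\log Ee^{nK_j/4}$. Then $\Lambda_0\le2n\beta_0+2n\beta+C_1V$. A second use of Jensen's inequality gives
$$\Lambda_j\le\Lambda_{j-1}/4+4n\beta+C_1V,$$
and (i) follows by iteration.

(ii) The replacement makes $U_j$ zero and leaves $H_j$ and $\kappa_j$ unchanged. So (6) gives $\frac{29}{32}U_j\le2w_j\kappa_j+\zeta$, and therefore $K_j\le\frac94(2\kappa_j+\zeta)$. Thus $K_0\le5\beta_0+9\beta+3\zeta$ and $K_j\le K_{j-1}/4+9\beta+3\zeta$. Iteration proves (ii). □

**Theorem 3.1.** *Assume* (A1)–(A4). *Fix $\theta^\circ\in\Theta$ and take $s(b;x)=t(\theta^\circ,b;x)$. For $z>0$ put*
$$\delta_n=c\Big(\sqrt{\frac{V+z}n}+\varepsilon\Big),\qquad R_n=C\{\delta_n+2^{-m}d(\theta^\circ,\theta_*)\}.$$
*Suppose that $\delta_n\le1/C$. Then with probability at least $1-e^{-z}$, for all ε-corruptions simultaneously, the chained posterior is proper and*
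$$\Pi_n\{d(\theta_m,\theta_*)>R_n\}\le e^{-z}.$$
*On the same event, the posterior expectation of $d(\theta_m,\theta_*)^2$ is at most $R_n^2$, and every maximizer of $\sum_iq(\eta;X_i)$ satisfies $d(\theta_m,\theta_*)\le R_n$.*

*Proof.* For a class of VC dimension at most $V$, the empirical measure of the clean sample is uniformly within $C\sqrt{(V+z)/n}$ of $P_{\theta_*}$, with probability at least $1-e^{-z}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. On this event, the empirical measure $G$ of any ε-corruption satisfies $c\Delta\le C\delta_n$.

Proposition 2.1 then gives (3) with $\beta\le C\delta_n^2$. Taking $a=\theta^\circ$ gives (5) with $s_0=K(\theta^\circ)$ and $\beta_0=K(\theta^\circ)/32+\beta$. The three claims follow from Lemma 3.1, using respectively Markov's inequality, Jensen's inequality and $\zeta=0$, together with $d^2/A\le K\le4A^2d^2$. □

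The procedure does not use ε, and a longer chain does not worsen the bound. The starting term is negligible once $m\ge\log_2\{\sqrt n\,d(\theta^\circ,\theta_*)\}$. For a bounded normal mean it can be removed altogether by starting from the γ-likelihood.

**Theorem 3.2.** *Let $P_\theta=N_p(\theta,I)$, let Θ be a convex body of diameter at most $R$, and let Π be uniform on Θ. Put*
$$\gamma=\frac1{p+16R^2},\qquad m=\lceil\log_4(1/\gamma)\rceil,\qquad s(b;x)=\frac{(1+\gamma)^{1+p/2}}\gamma e^{-\gamma|x-b|^2/2}.$$
*Suppose that $\delta_n=c\{\sqrt{(p+z)/n}+\varepsilon\}\le1/C$, where $C$ is an absolute constant. Then with probability at least $1-e^{-z}$, for all ε-corruptions,*
$$\Pi_n\{|\theta_j-\theta_*|>C\delta_n\}\le e^{-z}\qquad(j=m-1,m).$$
*On the same event, the posterior mean of $\theta_m$ and the last component of every maximizer of $\sum_iq(\eta;X_i)$ are within $C\delta_n$ of $\theta_*$.*

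*Proof.* The nontrivial sets in $\mathcal S$ are half-spaces, and convexity gives $\Pi(B(\theta,2r))\le2^p\Pi(B(\theta,r))$. So (A3) and (A4) hold with $V=p+1$.

Let $\Delta'$ be the supremum of $|G-P_{\theta_*}|$ over half-spaces and their intersections with balls. This class has VC dimension $O(p)$. Thus $c\Delta'\le C\delta_n$ with the stated probability, and (3) holds with $\beta\le Cc^2\Delta'^2$.

It remains to check (5). With $\gamma'=\gamma/(1+\gamma)$ we have $P_{\theta_*}s(b)=e^{-\gamma'K(b)}/\gamma'$. Since $K(b)\le R^2/2$,
$$|P_{\theta_*}s(b)-P_{\theta_*}s(\theta_*)+K(b)|\le\gamma K(b)^2/2\le K(b)/64.$$
With $y=x-b$, the gradient of $s$ in $b$ is a bounded multiple of $ye^{-\gamma|y|^2/2}$. For a unit vector $u$,
$$(u^\top y)_+e^{-\gamma|y|^2/2}=\int_0^\infty\!\!\int_0^r1\{u^\top y>v,\ |y|\le r\}\,dv\ \gamma re^{-\gamma r^2/2}\,dr.$$
The mixing measure has total mass $\sqrt{\pi/(2\gamma)}$. Hence $b\mapsto(G-P_{\theta_*})s(b)$ is Lipschitz with constant $C\Delta'/\sqrt\gamma$. Since
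$$C\Delta'|b-\theta_*|/\sqrt\gamma\le K(b)/64+C'\Delta'^2/\gamma,$$
inequality (5) holds with $s_0=Gs(\theta_*)$ and $\beta_0=C'\Delta'^2/\gamma$. As $4^{-m}\le\gamma$, Lemma 3.1 completes the proof. □

The function $s$ is a constant multiple of the γ-likelihood term of Nakagawa and Hashimoto (2020). With $c$ fixed, $q$ depends on neither $n$ nor ε, and the rate is the minimax rate of Chen et al. (2018). If $R$ is polynomial in $p$, there are $O(p\log p)$ parameters. In particular, an M-estimator with this many parameters is minimax.

We next compare the chained posterior with the ordinary one when there are no outliers.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\varepsilon=0$ and let $\theta_*$ be an interior point of Θ. Let $\Pi_n^{(m)}$ be the marginal of $\theta_m$, and let $\Pi_n^B$ be the ordinary posterior under Π. Then, for fixed $p$ and $c$,*
$$\limsup_{n\to\infty}E\,\|\Pi_n^{(m)}-\Pi_n^B\|_{TV}\le Cp\,e^{-c^2/10}.$$

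*Proof.* Let $B$ be the ball around $\theta_*$ of radius $\rho_n=Cc\sqrt{(p+c^2)/n}$, and let $n$ be large. Apply Theorem 3.2 with $z=c^2$, and normal tail bounds to $\Pi_n^B$. Outside an event of probability $2e^{-c^2}$,
$$\Pi_n(\theta_{m-1},\theta_m\in B)\ge1-2e^{-c^2},\qquad\Pi_n^B(B)\ge1-e^{-c^2}.$$
Let $G$ be the empirical measure. Given $\theta_{m-1}=a$, the law of $\theta_m$ is proportional to $\exp(-nGe_{a,b})\,\Pi_n^B(db)$. The expected distance is therefore at most
$$5e^{-c^2}+E\min(1,2\omega_n),\qquad\omega_n=\sup_{a,b\in B}n|Ge_{a,b}|.$$

For $a\ne b$ in $B$, put $u=(b-a)/|b-a|$ and $y=x-\theta_*$. Then
$$e_{a,b}(x)=|b-a|\{(u^\top y-c_1)_+-(-u^\top y-c_2)_+\},$$
where $|c_i-c|\le3c\rho_n$ and $|c_1-c_2|\le2\rho_n$. For large $n$ we have $c_i\ge c/2$, so the mean of the expression in braces is at most $2\rho_ne^{-c^2/8}$ in absolute value. Thus
$$\omega_n\le4n\rho_n\big(W_n+\rho_ne^{-c^2/8}\big),\qquad W_n=\sup_{|u|\le1,\ |c'-c|\le3c\rho_n}\big|(G-P_{\theta_*})(u^\top y-c')_+\big|.$$

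These functions are Lipschitz in $(u,c')$ with a square integrable constant, so they form a Donsker class (van der Vaart (1998), Example 19.7). Hence $\sqrt nW_n$ converges in law to $\sup_{|u|\le1}|\mathbb G_u|$, where $\mathbb G_u$ is the limiting Gaussian process at $c'=c$.

We have $\mathbb G_0=0$. By Hölder's inequality, the standard deviation of $\mathbb G_u-\mathbb G_{u'}$ is at most $3^{1/4}e^{-c^2/8}|u-u'|$. The Sudakov–Fernique inequality gives $E\sup_u|\mathbb G_u|\le C\sqrt p\,e^{-c^2/8}$. Consequently
$$\limsup_nE\min(1,2\omega_n)\le Cc^2(p+c^2)e^{-c^2/8}\le Cp\,e^{-c^2/10}.\qquad□$$

**Remark 3.1.** Let $0<\delta\le1/2$. With $c$ of order $\sqrt{\log(p/\delta)}$, all posterior probabilities on clean data are asymptotically within δ of the ordinary ones, in expectation. The robust rate is then multiplied by a factor of the same order as $c$.

## 4 Robustness of identifiable posteriors

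### 4.1 Maximum bias and the number of parameters

Could a conventional quasi-likelihood with $O(p\log p)$ parameters do as well as (4)? In this section $P_\theta=N_p(\theta,I)$ with $p\ge2$, $\Theta=\{|\theta|\le\sqrt p\}$ and $0<\varepsilon<1$. All constants $C$ are absolute. Put
$$\mathcal N(\theta)=\{(1-\varepsilon)P_\theta+\varepsilon Q:\ Q\text{ a probability measure}\},\qquad\mathcal G=\bigcup_{\theta\in\Theta}\mathcal N(\theta).$$
Consider any $q(\eta;x)$ with η in an open set $H\subset\mathbb R^k$, and any map $\vartheta:H\to\mathbb R^p$ that reports the mean. We use three conditions.

**(B1)** The map $\eta\mapsto q(\eta;\cdot)$ is continuously differentiable into the bounded Borel functions with the supremum norm. For each η, no nontrivial linear combination of the coordinates of $\psi_\eta=\nabla_\eta q(\eta;\cdot)$ is constant.

**(B2)** There is a compact set $H_0\subset H$ such that, for every $G\in\mathcal G$, the function $Gq$ attains its maximum and all its maximizers lie in $H_0$.

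**(B3)** For every $G\in\mathcal G$, the maximizer is unique.

Condition (B1) asks for a bounded and nondegenerate score. Condition (B3) is the identifiability that underlies Bernstein–von Mises theorems such as that of Nakagawa and Hashimoto (2020), required here throughout the contamination neighborhoods. We assume no convexity, equivariance or Fisher consistency, and no second derivatives.

Let Bias denote the supremum of $|\vartheta(\eta)-\theta|$ over $\theta\in\Theta$, $G\in\mathcal N(\theta)$ and maximizers η of $Gq$.

**Theorem 4.1.** *If $\varepsilon\le1/C$, there is a quasi-likelihood with $k\le Cp\log p$ that satisfies* (B1) *and* (B2) *and has $\mathrm{Bias}\le C\varepsilon$.*

*Proof.* Take the construction of Theorem 3.2 on the ball of radius $3\sqrt p$, with $c$ fixed and $\vartheta(\eta)=\theta_m$. For $G\in\mathcal N(\theta_*)$ we have $\Delta'\le\varepsilon$. So (3) and (5) hold with $\beta=C\varepsilon^2$ and $\beta_0=C\varepsilon^2/\gamma$.

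Convolve the bounded functions $s$ and $t$, in their parameters, with smooth densities of small support. Restrict each copy to the open ball of radius $2\sqrt p$. The resulting $q$ is differentiable as (B1) requires, and its gradient is continuous in $x$. If the supports are small enough, (3) and (5) still hold with $2\beta$ and $2\beta_0$.

Finally add
$$-\sum_j\chi(\theta_j)+\delta\sum_{l=1}^k\eta_l\,1\{x=x_l\}.$$
Here $\chi\ge0$ is smooth, vanishes on Θ, and tends to infinity at the boundary of the open ball. This gives (B2). The points $x_l$ are distinct, so the discontinuities give the linear independence in (B1). Choose $\delta>0$ so small that the second sum is bounded by $\varepsilon^2$.

Replacing a copy by $\theta_*$ does not increase χ. Hence Lemma 3.1(ii) applies to every maximizer, with $\zeta=2\varepsilon^2$. □

Adding (B3) changes the answer.

**Theorem 4.2.** *Let $k\ge p$, $L=\log(k+1)$ and $\lambda=p/(L\sqrt k)$. Under* (B1)–(B3),
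$$\mathrm{Bias}\ge C^{-1}\min\big\{\varepsilon\lambda,\ (\varepsilon\lambda)^{1/2}L^{-1/4}\big\}.$$
*In particular, $\mathrm{Bias}\le C_0\varepsilon$ forces $kL^3\ge p^2/C'$, where $C'$ depends only on $C_0$.*

Thus an identifiable quasi-likelihood with $O(p\log p)$ parameters still has bias $\varepsilon\sqrt p$, up to logarithms, when $\varepsilon\le p^{-1/2}$. For fixed ε its bias tends to infinity with $p$.

### 4.2 Proof of Theorem 4.2

We first choose a contamination that is central for the score at its own maximizer. We then show that this maximizer is shared by contaminations of many other normal laws. A volume estimate shows that some of these laws are far away. Level sets are used in a related way to bound the dimension of loss minimizers by Frongillo and Kash (2021).

Write $\eta(G)$ for the maximizer. It satisfies $G\psi_{\eta(G)}=0$. It is continuous in total variation on $\mathcal G$, because any limit point of maximizers is a maximizer, and (B2) and (B3) apply.

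Let $\Omega_\eta$ be the closed convex hull of $\psi_\eta(\mathbb R^p)$. By (B1) it is a convex body with nonempty interior. Both $\Omega_\eta$ and its centroid $\bar\omega_\eta$ depend continuously on η.

**Lemma 4.1.** *There is a probability measure $Q^*$ such that, with $G_0=(1-\varepsilon/2)P_0+(\varepsilon/2)Q^*$ and $\eta_0=\eta(G_0)$,*
$$2Q^*\psi_{\eta_0}-\bar\omega_{\eta_0}\in\Omega_{\eta_0}.$$

*Proof.* For each η choose a finitely supported $Q$ with $Q\psi_\eta=\bar\omega_\eta$. Since the centroid is an interior point, $2Q\psi_{\eta'}-\bar\omega_{\eta'}\in\Omega_{\eta'}$ for all $\eta'$ near η.

Cover $H_0$ by finitely many such neighborhoods, with measures $Q_1,\dots,Q_N$ and a subordinate partition of unity $\phi=(\phi_1,\dots,\phi_N)$. By Brouwer's theorem, the map
$$w\mapsto\phi\Big(\eta\Big((1-\tfrac\varepsilon2)P_0+\tfrac\varepsilon2\sum_lw_lQ_l\Big)\Big)$$
has a fixed point $w$ in the simplex. Put $Q^*=\sum_lw_lQ_l$. Every $Q_l$ with $w_l>0$ has the required property at $\eta_0$, and by convexity so does $Q^*$. □

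We now drop the subscript $\eta_0$. For an affine function $h$ on $\mathbb R^k$, put $F_h(\theta)=P_\theta(h\circ\psi)$. Let $\mathcal H$ be the compact convex set of affine $h$ such that $h\ge0$ on Ω and $F_h(0)+h(\bar\omega)\le1$. Define
$$\Psi(\theta)=\max_{h\in\mathcal H}\{F_h(\theta)-F_h(0)\}.$$
Let $\mathcal D$ be the connected component of $0$ in the open set $\{|\theta|<\sqrt p,\ \Psi(\theta)<\varepsilon/4\}$.

**Lemma 4.2.** *For every $\theta\in\mathcal D$ there is $G\in\mathcal N(\theta)$ with $\eta(G)=\eta_0$.*

*Proof.* Put $\omega(\theta)=-\varepsilon^{-1}(1-\varepsilon)P_\theta\psi$. Since $G_0\psi=0$, we have $\omega(0)=\frac12(P_0+Q^*)\psi$. If $h\in\mathcal H$ and $F_h(0)+h(\bar\omega)=1$, then Lemma 4.1 gives $h(\omega(0))\ge1/4$. So for $\theta\in\mathcal D$,
$$h(\omega(\theta))=h(\omega(0))-\frac{1-\varepsilon}\varepsilon\{F_h(\theta)-F_h(0)\}>0.$$
By separation, $\omega(\theta)$ is an interior point of Ω.

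Join $0$ to θ by a path in $\mathcal D$. Its image under ω lies in the interior of a polytope whose vertices are values of ψ. Triangulating this polytope gives a continuous choice of probability measures $Q[\omega']$ with $Q[\omega']\psi=\omega'$. For $\theta'$ on the path and $|y|\le\rho$, with $\rho>0$ small, put
$$G_{\theta',y}=(1-\varepsilon)P_{\theta'}+\varepsilon Q[\omega(\theta')+y/\varepsilon].$$
Then $G_{\theta',y}\psi=y$, so $\eta(G_{\theta',y})\ne\eta_0$ when $y\ne0$. Hence the maps
$$w\mapsto\eta(G_{\theta',\rho w})-\eta_0\tag{7}$$
from the unit sphere to $\mathbb R^k\setminus\{0\}$ are homotopic to each other.

At $\theta'=0$, the map (7) is also homotopic to $w\mapsto\eta_{u,w}-\eta_0$, where
$$\eta_{u,w}=\eta\big((1-u)G_0+uG_{0,\rho w}\big),\qquad0<u\le1.$$
Since $\eta_0$ maximizes $G_0q$, we must have $G_{0,\rho w}q(\eta_{u,w})\ge G_{0,\rho w}q(\eta_0)$. The gradient of $G_{0,\rho w}q$ at $\eta_0$ is $\rho w$. By (B1), this function strictly decreases along the ray from $\eta_0$ in direction $-w$, within a neighborhood that does not depend on $w$.

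As $u\to0$, the point $\eta_{u,w}$ tends to $\eta_0$ uniformly in $w$. So for small $u$, the vector $\eta_{u,w}-\eta_0$ is never a nonpositive multiple of $w$. It follows that (7) is homotopic to the identity. Therefore its extension $y\mapsto\eta(G_{\theta,y})-\eta_0$ to the ball has a zero. □

The number of parameters enters through the next lemma. Let $v_p$ be the volume of the unit ball of $\mathbb R^p$.

**Lemma 4.3.** *For every $z\in\mathbb R^p$, the compact set*
$$\mathcal K_z=\{\nabla F_h(\theta):h\in\mathcal H,\ |\theta-z|\le L^{-1/2},\ F_h(\theta)\le2\}$$
*has volume at most $(C/\lambda)^pv_p$.*

*Proof.* Of the constraints defining $\mathcal H$ we use only $h\ge0$ on Ω and $h(\bar\omega)\le1$. After translating ψ, we may therefore take $z=0$. Write $\varphi=h\circ\psi$, and let $Z\sim P_0$.

*Step 1: two bounds on φ.* The centroid of a convex body in $\mathbb R^k$ satisfies $\bar\omega-(y-\bar\omega)/k\in\Omega$ for all $y\in\Omega$ (see Schneider (2014)). Hence $0\le\varphi\le k+1=e^L$.

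Let $\sigma^2\ge1/2$ and $|\theta|\le L^{-1/2}$. The likelihood ratio of $N(x+\theta,\sigma^2I)$ to $N(x,\sigma^2I)$ has norm at most $e$ for the exponent $L+1$. Hölder's inequality and $\varphi^{1/L}\le e$ give
$$E\varphi(x+\theta+\sigma Z)\le e^2\{1+E\varphi(x+\sigma Z)\}.\tag{8}$$

*Step 2: polynomial approximation.* Let $\varphi_j$ and $\varphi_j^\theta$ be the Hermite components of degree $j$ of φ and of $\varphi(\cdot+\theta)$. For $\xi\in\mathbb R^p$ and $|u|<1$, Mehler's formula gives
$$\Phi(u):=E\varphi\big(\theta+u\xi+\sqrt{1-u^2}\,Z\big)=\sum_{j\ge0}u^j\varphi_j^\theta(\xi).$$
In particular $\Phi(0)=F_h(\theta)$ and $\Phi'(0)=\xi^\top\nabla F_h(\theta)$.

Taylor expansion of each Hermite component gives
$$\varphi_j^\theta(\xi)=\sum_{l\ge0}\frac1{l!}\nabla^l\varphi_{j+l}(\xi)[\theta,\dots,\theta].$$
This may be done term by term, because $\varphi\mapsto\varphi_j^\theta(\xi)$ is continuous on $L_2(P_0)$.

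Let $(e^{(i)})$ be an orthonormal basis of the span of $1$ and the coordinates of ψ in $L_2(P_0)$. With Hilbert–Schmidt norms, put
$$S(\xi)^2=\sum_{i,j,l}2^{-l}\frac{j!}{(j+l)!}\big\|\nabla^le^{(i)}_{j+l}(\xi)\big\|^2.$$
The identity $P_0\|\nabla^le_{j+l}\|^2=\{(j+l)!/j!\}P_0e_{j+l}^2$ gives $P_0S^2\le2(k+1)$. So the set $\mathcal A=\{S^2\le8(k+1)\}$ has probability at least $3/4$. For $\xi\in\mathcal A$, and all $h$ and θ under consideration,
$$|\varphi_j^\theta(\xi)|\le(k+1)S(\xi)\sum_{l\ge0}\Big\{\frac{2^l}{l!}\binom{j+l}l\Big\}^{1/2}\le C(k+1)^{3/2}2^{j/2}.$$
Thus there is an integer $J\le CL$ such that, for $\xi\in\mathcal A$, the Taylor polynomial of Φ of degree $J$ is within $1$ of Φ on $[-1/4,1/4]$.

*Step 3: nonnegative polynomials.* There is a probability measure ν on $[-1/4,1/4]$ such that every polynomial π of degree at most $J$ that is nonnegative on this interval satisfies
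$$\pi'(0)^2\le64J^2\,\pi(0)\int\pi\,d\nu.\tag{9}$$
Indeed, by the Fejér–Riesz theorem, $\pi(\frac14\sin x)=|T(x)|^2$ for a trigonometric polynomial $T$ of degree at most $J$. The interpolation formula of M. Riesz gives $T'(0)=\sum_lc_lT(x_l)$, where the nodes and coefficients depend only on $J$ and $\sum_l|c_l|=J$ (see Borwein and Erdélyi (1995)). Let ν put mass $|c_l|/J$ at $\frac14\sin x_l$. Then (9) follows from $|\pi'(0)|\le8|T(0)||T'(0)|$ and the Cauchy–Schwarz inequality.

*Step 4: domination on a large set.* The use of homothetic copies of Ω in this step is borrowed from polytope approximation; see Naszódi (2019). Put
$$y(\xi)=\int E\psi\big(u\xi+\sqrt{1-u^2}\,Z\big)\,d\nu(u)\in\Omega.$$
For $\xi\sim P_0$, its mean is $P_0\psi$.

We may assume that $\mathcal K_0$ has positive volume. Choose Borel maps $v\mapsto(h_v,\theta_v)$ representing each $v\in\mathcal K_0$ as $\nabla F_{h_v}(\theta_v)$. Let $\bar h$ be the average of $h_v$ over $\mathcal K_0$. Then $\bar h(\bar\omega)\le1$, and (8) gives $\bar h(P_0\psi)\le3e^2<23$.

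Let $M=2k/p\ge2$. Take $\xi\sim P_0$ and, independently, $W$ uniform on Ω. Set
$$\omega=M^{-1}y(\xi)+(1-M^{-1})W.$$
Then $E\bar h(\omega)\le23$, so $\Pr\{\bar h(\omega)>92\}\le1/4$. Define
$$\mathcal A_\omega=\{\xi'\in\mathcal A:\ \omega\in M^{-1}y(\xi')+(1-M^{-1})\Omega\}.$$
Given ξ, the point ω is uniform on a subset of Ω of relative volume $\kappa=(1-1/M)^k\ge e^{-p}$. By Fubini's theorem,
$$\Pr\{\xi\in\mathcal A,\ P_0(\mathcal A_\omega)\le\kappa/4\}=\kappa^{-1}E\big[P_0(\mathcal A_W)\,1\{P_0(\mathcal A_W)\le\kappa/4\}\big]\le\tfrac14.$$
Since $P_0(\mathcal A)\ge3/4$, we can fix $\omega\in\Omega$ with $\bar h(\omega)\le92$ and $P_0(\mathcal A_\omega)\ge e^{-p}/4$.

The set $\mathcal U=\{v\in\mathcal K_0:h_v(\omega)\le184\}$ has at least half the volume of $\mathcal K_0$. Since $h_v\ge0$ on Ω,
$$h_v(y(\xi))\le Mh_v(\omega)\le184M\qquad(v\in\mathcal U,\ \xi\in\mathcal A_\omega).$$

*Step 5: the volume bound.* Fix $v\in\mathcal U$ and $\xi\in\mathcal A_\omega$, and form Φ from $(h_v,\theta_v,\xi)$. The last display and (8) give $\int\Phi\,d\nu\le CM$.

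Let π be $1$ plus the Taylor polynomial of Step 2. Then $0\le\pi\le\Phi+2$ on $[-1/4,1/4]$, while $\pi(0)\le3$ and $\pi'(0)=v^\top\xi$. By (9),
$$|v^\top\xi|\le CL\sqrt M.$$
Let $\mathcal C$ be the closed convex hull of $\mathcal A_\omega\cup(-\mathcal A_\omega)$, and let $\mathcal C^\circ$ be its polar. We have shown that $\mathcal U\subset CL\sqrt M\,\mathcal C^\circ$, and in particular $\mathcal C$ is bounded. Also $\mathrm{vol}(\mathcal C)\ge P_0(\mathcal A_\omega)\ge e^{-p}/4$.

The Blaschke–Santaló inequality states that $\mathrm{vol}(\mathcal C)\,\mathrm{vol}(\mathcal C^\circ)\le v_p^2$ for symmetric convex bodies (Schneider (2014)). Since $v_p\le(2\pi e/p)^{p/2}$, we conclude that
$$\mathrm{vol}(\mathcal K_0)\le2\,\mathrm{vol}(\mathcal U)\le\big(CL\sqrt{M/p}\big)^pv_p\le(C/\lambda)^pv_p.\qquad□$$

*Proof of Theorem 4.2.* Put $r=2\,\mathrm{Bias}$. Since $\lambda\le\sqrt p$, we may assume $r<\sqrt p$. By Lemma 4.2, $\vartheta(\eta_0)$ is within Bias of every point of $\mathcal D$, including $0$. So $\mathcal D$ lies in the ball of radius $r$. In particular $r>0$, and $\Psi=\varepsilon/4$ on the boundary of $\mathcal D$.

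We use the contact argument of Alexandrov, Bakelman and Pucci. Let $|v|<\varepsilon/(4r)$. The function $\Psi(\theta)-v^\top\theta$ vanishes at $0$ and is positive on the boundary of $\mathcal D$. Hence it has a minimum at some $\theta\in\mathcal D$.

The derivative of Ψ at θ in a direction $w$ is the maximum of $w^\top\nabla F_h(\theta)$ over those $h$ that attain $\Psi(\theta)$. This derivative is at least $w^\top v$ for every $w$. The gradients in question form a compact convex set, so $v=\nabla F_h(\theta)$ for one such $h$. Moreover $F_h(\theta)\le1+\varepsilon/4\le2$.

The ball of radius $r$ has an $L^{-1/2}$-net with at most $(1+2r\sqrt L)^p$ points $z$. We have just shown that the corresponding sets $\mathcal K_z$ cover the open ball of radius $\varepsilon/(4r)$. Lemma 4.3 now gives
$$\frac\varepsilon{4r}\le\frac{C(1+2r\sqrt L)}\lambda.$$
The bound follows by considering the cases $2r\sqrt L\le1$ and $2r\sqrt L>1$. If $\mathrm{Bias}\le C_0\varepsilon$, the bound gives $\lambda\le C'\sqrt L$, which is the last claim. □

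## 5 Applications to other models

In both examples $d$ is the Euclidean distance. We quote the rate of Theorem 3.1 without the starting term $2^{-m}|\theta^\circ-\theta_*|$. It applies when it is below a constant depending only on $A_0$.

**Example 5.1 (Exponential families and unknown covariance).** Let $f_\theta(x)\propto\exp\{\theta^\top T(x)\}$. Let $\Theta\subset\mathbb R^p$ be a convex set with nonempty interior, contained in the interior of the natural parameter space, and let Π be Lebesgue measure. Suppose that for some $A_0\ge1$, all $\theta\in\Theta$ and all unit vectors $u$,
$$\mathrm{Var}_\theta(u^\top T)\ge1/A_0,\qquad\|u^\top(T-P_\theta T)\|_{3,\theta}\le A_0.$$
The Hessian of $K(\theta,\cdot)$ lies between $A_0^{-1}I$ and $A_0^2I$, and
$$r_{a,b}=(b-a)^\top(T-P_\theta T)+K(\theta,a)-K(\theta,b).$$
So (A1) and (A2) hold with $A=2A_0^2$. As in Theorem 3.2, (A3) and (A4) hold with $V=p+1$. The rate is $\sqrt{p/n}+\varepsilon$.

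For $N_{p_0}(\mu,\Sigma)$, take $\theta=(\Sigma^{-1}\mu,\Sigma^{-1})$ with the Euclidean and Frobenius norms. Restrict to $|\Sigma^{-1}\mu|\le\kappa$ and to eigenvalues of Σ in $[1/\kappa,\kappa]$. For a symmetric matrix $U$, the variance of $w^\top X-X^\top UX/2$ is
$$(w-U\mu)^\top\Sigma(w-U\mu)+\tfrac12\mathrm{tr}\{(U\Sigma)^2\}.$$
This is comparable to $|w|^2+\|U\|_F^2$, and Gaussian hypercontractivity bounds the third moment. Thus $A_0$ depends only on κ. The mean and covariance are recovered jointly at the rate $p_0/\sqrt n+\varepsilon$.

**Example 5.2 (Sparse regression).** Let $Y=\theta^\top Z+\xi$, where $\xi\sim N(0,1)$ is independent of $Z\in\mathbb R^p$. Assume $E(u^\top Z)^2\ge1/A_0$ and $\|u^\top Z\|_6\le A_0$ for all unit vectors $u$. Both covariates and responses may be corrupted. Let Θ consist of the vectors with at most $k_0$ nonzero coordinates, and let Π be the sum of the Lebesgue measures on the $k_0$-dimensional coordinate subspaces.

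Here
$$r_{a,b}=\{(b-a)^\top Z\}\{Y-(a+b)^\top Z/2\}.$$
Condition (A1) is immediate, and (A2) follows from Hölder's inequality. The correction in (2) vanishes by symmetry, so the procedure does not need the law of $Z$.

For fixed supports of $a$ and $b$, the sets in $\mathcal S$ are defined by one quadratic inequality in $2k_0+1$ parameters. They have VC dimension $O(k_0)$ (Goldberg and Jerrum (1995)). A union over supports and Sauer's lemma give (A3) with $V=O(k_0\log(ep/k_0))$. The ratio of prior masses in (A4) is at most $2^{k_0}\binom p{k_0}$. The rate is therefore
$$\sqrt{k_0\log(ep/k_0)/n}+\varepsilon,$$
which is minimax for a standard normal design (Gao (2020)).

## 6 Concluding remarks

Under (A1)–(A4), the Bayesian update is compatible with a contamination error that does not grow with the dimension. For a normal mean in a polynomially bounded convex body, $O(p\log p)$ parameters suffice for the minimax rate. Among quasi-likelihoods satisfying (B1) and (B2), requiring a unique maximizer raises the number needed to nearly $p^2$.

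Several questions remain. Our constants are not optimized, and ε must be below a small constant, so the results do not cover contamination ratios near $1/2$. Remote outliers are clipped, and not discarded as they are by the γ-posterior. Conditions (A1) and (A2) are verified for unknown covariance only on a restricted parameter set. Finally, the chained quasi-likelihood need not be concave, and we make no claim about the cost of sampling from its posterior.
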